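# A Black-Box Trade-off Between Rounds and Goal Coverage in Deterministic Multi-Goal RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for diverse goal coverage alternate between estimating where the current policy goes and maximizing a redesigned reward. We ask what this scheme can achieve when the $N$ goals are too many to enumerate. We study MDPs with deterministic transitions, a random start and absorbing goals. Access is black-box, through oracles for exact maximization and relative-error summation that may be nested to $K$ levels.

Let $c>0$ be a small absolute constant and $K\le c\log N/\log\log N$. We prove that every learner with budget $N^{c/K}$ per level covers at most an $N^{-c/K}$ fraction of the goals in some one-step MDP where uniform coverage is possible. Conversely, $2K-1$ levels achieve the optimal coverage up to a factor $8\max\{K,N^{1/K}\}$, with a budget linear in $K$ and the length of an episode's description.

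The lower bound is unconditional and rests on a new switching lemma. That lemma also shows that, for $D\le c\log N/\log\log N$, depth-$D$ Boolean circuits need $2^{N^{c/D}}$ gates to distinguish bipartite graphs with a perfect matching from those with maximum matching at most $N^{1-c/D}$.

## 1 Introduction

In molecular discovery and design verification, a useful policy must reach many different goals. The goals are recognized by a classifier, and their number $N$ can be exponential in the length of a state.

Singh, Saket and Raghuveer [1] formalize this task as Multi-Goal RL. Their algorithm DDGC estimates the marginal $d$ of the current policy mixture, maximizes the goal reward $1-d(s)$, and repeats. It approaches the maximum of $\sum_{s\in S^+}(d(s)-d(s)^2/2)$ at a rate independent of $N$.

This additive guarantee says little about coverage. A mixture with maximum return that is uniform on only $1/\epsilon$ goals is already $\epsilon$-optimal. Hazan et al. [2] obtain a guarantee for entropy, but their number of oracle calls grows linearly with the number of states. This leaves a basic question:

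*Does the ability to maximize any reward give the ability to cover exponentially many goals?*

With deterministic transitions, absorbing goals and one start state, it does. Random hashing turns optimization into almost uniform sampling [3]. We show that a random start state changes the answer, and we determine the trade-off up to a constant in the exponent.

**Our Contributions.**

1. **Lower bound.** For $K\le c\log N/\log\log N$, a black-box learner with $K$ levels and budget $N^{c/K}$ cannot guarantee coverage above $N^{-c/K}$. This holds even in one-step deterministic MDPs that admit perfect coverage (Theorem 4.4). The learner may design its rewards arbitrarily and has unlimited computation.
2. **Algorithm.** For deterministic transitions and absorbing goals entered at a fixed time, a variant of DDGC with $2K-1$ levels has approximation ratio $8\max\{K,N^{1/K}\}$ (Theorem 3.1). When episodes have polylogarithmic descriptions, $\Theta(\log N/\log\log N)$ levels are therefore necessary and sufficient for a polylogarithmic ratio at polylogarithmic budget.
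3. **Circuit complexity of approximate matching.** For $D$ between a large constant and $c\log N/\log\log N$, the best ratio to which polynomial-size depth-$D$ circuits approximate the size of a maximum bipartite matching is $N^{\Theta(1/D)}$ (Corollary 4.5). In particular, there is no $N^{o(1)}$-approximation in $\mathsf{AC}^0$.

### 1.1 Prior Works

**Reductions to reward maximization.** The works [1, 2, 4] optimize concave functions of the state marginal through a sequence of rewards, and prove upper bounds. Our lower bound applies to every reward-design rule in the model of Section 2.2.

**Hardness with stochastic transitions.** Liu [5] proves that it is PSPACE-hard to decide whether some input distribution makes a randomized sampler's output close to uniform. This corresponds to a one-step MDP with stochastic transitions. Our result concerns deterministic transitions and gives a quantitative trade-off. It needs no complexity assumption, but it is a black-box result.

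**Matching in few rounds.** One-step deterministic coverage is bipartite matching. Kuhn, Moscibroda and Wattenhofer [6] prove round lower bounds for local algorithms, and Alon et al. [7] for communication protocols. We borrow from [6] the idea of hiding a matching behind denser layers with small vertex covers. Those bounds do not apply to circuits, where one gate can search the whole graph. The analysis of our algorithm adapts the degree-reduction argument of Dobzinski, Nisan and Oren [8].

**Small-depth circuits.** Exact matching is outside $\mathsf{AC}^0$ by classical reductions [9], which do not give a constant approximation gap. We know of no earlier $\mathsf{AC}^0$ lower bound for a constant-factor approximation. We use the translation from oracles to circuits of [10] and Håstad's strategy of switching one layer at a time [11]. The proof of our switching lemma draws on Razborov's encoding method [12] and on robust sunflowers [13, 14].

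## 2 Preliminaries

Logarithms are in base 2, and $o(1)$ refers to $N\to\infty$.

**MDP.** Let $\mathcal M=\{S,A,R,\gamma,P,\rho_0\}$ have goal set $S^+$ and reward $R(s)=\mathbb I(s\in S^+)$. The number $N=|S^+|$ is known, but the goals are not listed. Throughout we assume the following.

- $P$ is deterministic, and the start state is a function of a uniform seed.
- Goals are absorbing and can first be entered only at time $H$.
- States, start seeds and length-$H$ action sequences are strings of $L$ bits, and $H\le L$.

**Policy Mixture.** A mixture $\bar\pi$ draws one policy at the start of each episode. For $g\in S^+$, write $p_{\bar\pi}(g)=\Pr[s_H=g]$. The discounted marginal of [1] is then $d[\bar\pi](g)=\gamma^Hp_{\bar\pi}(g)$.

**Circuits.** Circuits have AND and OR gates of unbounded fan-in, and negations are free. A *width-$w$ DNF* is an OR of terms, each an AND of at most $w$ literals. We fix an order on the terms and on the literals of each term.

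We use one result about circuits.

**Fact 2.1** (Ajtai [15]). *There are circuits of constant depth and polynomial size that, given $m\ge2$ bits, output an integer within a factor $1+1/\log m$ of their sum.*

### 2.1 Optimization Objective

We measure dense and diverse coverage by

$$\operatorname{Cov}(\bar\pi)=\sum_{g\in S^+}\min\{p_{\bar\pi}(g),1/N\},\qquad \mathrm{OPT}=\max_{\bar\pi}\operatorname{Cov}(\bar\pi).$$

Coverage equals 1 exactly when every episode reaches a goal and that goal is uniformly distributed.

**Lemma 2.2** (proved in Supplementary A).

1. *$\operatorname{Cov}$ is concave over mixtures.*
2. *The expected number of distinct goals in $N$ independent episodes lies between $(1-1/e)N\operatorname{Cov}(\bar\pi)$ and $N\operatorname{Cov}(\bar\pi)$.*
3. *If $\operatorname{Cov}(\bar\pi)\le\eta\le1/4$ and $\bar\pi$ reaches a goal with probability at least $1/2$, then $\sum_gp_{\bar\pi}(g)^2\ge1/(16\eta N)$.*

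So coverage at most $\eta\le1/4$ means either a low return or a Gini penalty at least $1/(16\eta)$ times that of uniform coverage.

### 2.2 Oracle Model

Fix an integer *budget* $B\ge1$. Queries and procedures are defined by induction on their level.

- A *level-0 query* calls the simulator. It returns the start state for a seed, or the next state for a state-action pair, with its goal label.
- A *level-$\ell$ procedure* is a deterministic algorithm with unlimited computation that makes at most $B$ adaptive queries of level at most $\ell$.
- A *level-$(\ell+1)$ query* names up to $2^B$ level-$\ell$ procedures $T_i$, each with an integer output in $[0,2^B]$. A **Max** query returns an index maximizing $T_i$. A **Sum** query returns an integer within a factor $1+1/B$ of $\sum_iT_i$.

The oracles are *valid* if they are fixed functions of the list of values that meet these requirements. Each query costs one unit, however much work its procedures do.

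A *$K$-level learner* specifies a set $\Xi$ of at most $2^B$ episode seeds. For each start state and each $\xi\in\Xi$, it specifies a level-$K$ procedure that outputs an action sequence. Its mixture draws $\xi$ uniformly. A randomized learner makes these choices at random, independently of the MDP. A training phase within the budget is included, because each procedure can replay it with the same random bits.

Max implements exact planning for any reward computed at a lower level. Sum implements density estimation to relative error, even for exponentially small probabilities. Thus $K$ rounds of planning and density estimation use at most $2K$ levels. The model also permits searches over all short descriptions of sets of states, trajectories or policies.

## 3 Algorithm

Algorithm 1 makes two main changes to DDGC's reward. A goal stops paying once it is visited with probability about $1/N$. The remaining goals receive hashed rewards, with a fresh hash in each episode.

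Let $\mathcal H$ be the pairwise independent family of affine maps over $\mathbb F_{2^{L+2}}$, viewed as maps from states to $\{1,\dots,2^{L+2}\}$.

> **Algorithm 1: Hashed Goal Coverage**
>
> **Input:** $\mathcal M$, $N$, number of iterations $K$.
>
> **Initialize:** $G_1=S^+$.
>
> **for** $k=1,\dots,K$ **do**
> 1. For $h\in\mathcal H$, let $\mu_{k,h}$ maximize the terminal reward $h(s_H)\,\mathbb I(s_H\in G_k)$. ▷ Max
> 2. Let $\bar\mu_k$ be the uniform mixture of the $\mu_{k,h}$.
> 3. Let $\hat p_k(g)$ estimate $p_{\bar\mu_k}(g)$ within a factor 2. ▷ Sum
> 4. Let $G_{k+1}=\{g\in G_k:\hat p_k(g)<1/(2N)\}$.
>
> **return** $\bar\pi=\frac1K\sum_k\bar\mu_k$.

The sets and policies are never stored. They are evaluated on demand by nested queries.

**Theorem 3.1** (proved in Supplementary A). *Algorithm 1 is a $(2K-1)$-level learner with budget $3L+K+4$. For every MDP of Section 2 and all valid oracles,*

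$$\operatorname{Cov}(\bar\pi)\ge\frac{\mathrm{OPT}}{8\max\{K,N^{1/K}\}}.$$

## 4 Lower Bound

**Hard MDPs.** Let $U$ and $V$ be disjoint sets of size $N$. A bipartite graph $X\subseteq U\times V$ defines a one-step MDP $\mathcal M_X$. The start state is uniform in $U$, and the goals are $V$. Action $v$ at state $u$ leads to goal $v$ if $uv\in X$, and to a non-goal sink otherwise.

If $X$ has a perfect matching, then $\mathrm{OPT}=1$. If $W$ is a vertex cover of $X$, every successful episode starts or ends in $W$. Hence every mixture satisfies

$$\operatorname{Cov}(\bar\pi)\le\frac{|W\cap V|}{N}+\Pr[s_0\in W]=\frac{|W|}{N}.\tag{1}$$

We need a random restriction that simplifies circuits while preserving the gap between these two cases. The edges fixed to be present must have a small vertex cover, and the free edges must still contain a perfect matching. Standard restrictions fix many more independent random edges to be present than they leave free, which already creates a large matching. We fix edges in sparse stars instead.

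**Masks.** Fix an integer $w\ge\max\{16,\log N\}$ and a host graph $E\subseteq U\times V$.

- $E[x]$ is the random subset that keeps each edge of $E$ independently with probability $x$.
- A *random star* chooses a uniform center among the $2N$ vertices, then keeps each edge of $E$ at that center independently with probability $w^{-5}$.
- A *mask in $E$* is the union of $n=\lceil N/w\rceil$ independent random stars.

**Lemma 4.1** (star switching lemma, proved in Supplementary B). *Let $f$ be a width-$w$ DNF in the edges of $E$. Draw a mask $M$ in $E$ and, independently, $E'\sim E[w^{-26}]$. With probability at least $1-2^{-w}$, the function*

$$Z\longmapsto f(M\cup Z),\qquad Z\subseteq E',$$

*has a decision tree of depth at most $w$.*

Each mask removes one layer of a circuit and adds only $n$ vertices to a cover. Iterating gives the following.

**Theorem 4.2** (proved in Supplementary C). *Let $N\ge4$, $D\ge1$, and suppose $w=\lfloor N^{1/(52(D+1))}\rfloor\ge(\log N)^5$. There is a random pair of graphs $X^-\subseteq X^+\subseteq U\times V$ such that:*

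1. *$X^-$ always has a vertex cover of size at most $Nw^{-4/5}/16$.*
2. *$X^+$ has a perfect matching with probability $1-o(1)$.*
3. *Every depth-$D$ circuit with at most $2^{w/2}$ gates gives different outputs on $X^-$ and $X^+$ with probability at most $2^{-w/2}+w^{-25}$.*

A successful learner would give a circuit that tells these graphs apart.

**Lemma 4.3** (proved in Supplementary D). *There is an absolute integer constant $C\ge1$ such that, for every $B\ge\lfloor\log N\rfloor$, some valid oracles have the following property. For every $\eta>0$ and every deterministic learner with $K\ge1$ levels and budget $B$, there is a circuit of depth $CK$ with at most $2^{CKB^2}$ gates that:*

- *rejects $X$ if the learner's coverage in $\mathcal M_X$ is at most $\eta$;*
- *accepts $X$ if that coverage exceeds $16\eta$.*

**Theorem 4.4** (main theorem, proved in Supplementary D). *There is an absolute constant $c>0$ with the following property. For all large $N$ and $1\le K\le c\log N/\log\log N$, there are valid oracles and a distribution over one-step deterministic MDPs $\mathcal M_X$, each with $\mathrm{OPT}=1$, such that every randomized $K$-level learner with budget at most $N^{c/K}$ has*

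$$\operatorname{Cov}(\bar\pi)\le N^{-c/K}\qquad\text{with probability }1-o(1).$$

In particular, any constant number of levels requires budget $N^{\Omega(1)}$ to reach coverage $N^{-o(1)}$.

**Corollary 4.5** (proved in Supplementary D). *There is an absolute constant $c>0$ such that the following hold for bipartite graphs with $N+N$ vertices and all large $N$.*

1. *Let $1\le D\le c\log N/\log\log N$. A depth-$D$ circuit that accepts all graphs with a perfect matching, and rejects all graphs with maximum matching at most $N^{1-c/D}$, has more than $2^{N^{c/D}}$ gates.*
2. *For $1\le K\le\log N$, polynomial-size circuits of depth $O(K)$ approximate the maximum matching size within a factor $O(\max\{K,N^{1/K}\})$.*

## 5 Conclusion

A random start state separates diverse goal coverage from reward maximization, even with one decision and deterministic dynamics. For short episode descriptions and the stated ranges of levels and budgets, the best ratio with $K$ levels is $N^{\Theta(1/K)}$.

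The constants in the two exponents do not match. The lower bound does not cover exact counting oracles or learners that inspect the simulator's code. The upper bound is proved only for the deterministic MDPs of Section 2.

## References

[1] S. Singh, R. Saket, A. Raghuveer. Dense and diverse goal coverage in multi goal reinforcement learning. arXiv:2510.25311.

[2] E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.

[3] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.

[4] T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021.

[5] Y. Liu. Two messages suffice for quantum interactive proof systems. arXiv:2611.31236.

[6] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM*, 2016.

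[7] N. Alon, N. Nisan, R. Raz, O. Weinstein. Welfare maximization with limited interaction. FOCS, 2015.

[8] S. Dobzinski, N. Nisan, S. Oren. Economic efficiency requires interaction. STOC, 2014.

[9] A. Chandra, L. Stockmeyer, U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 1984.

[10] M. Furst, J. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory*, 1984.

[11] J. Håstad. Almost optimal lower bounds for small depth circuits. STOC, 1986.

[12] A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. *Feasible Mathematics II*, 1995.

[13] B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM J. Comput.*, 2014.

[14] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.

[15] M. Ajtai. Approximate counting with uniform constant-depth circuits. *Advances in Computational Complexity Theory*, 1993.

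[16] P. Erdős, A. Rényi. On random matrices. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1964.

## Supplementary A: The Objective and the Algorithm

**Proof of Lemma 2.2.** Part 1 holds because $p_{\bar\pi}$ is linear in the mixture. Part 2 follows by summing over goals the inequalities

$$(1-1/e)\min\{1,Np\}\le1-(1-p)^N\le\min\{1,Np\}.$$

For part 3, at most $\eta N$ goals have $p_{\bar\pi}(g)>1/N$, and the other goals have total probability at most $\eta$. The former therefore have total probability at least $1/4$. Cauchy–Schwarz gives the claim. ∎

**Proof of Theorem 3.1.**

*Resources.* Evaluating an action sequence in iteration $k$ takes $H$ simulator calls and at most $k-1$ Sum queries. The estimate $\hat p_k(g)$ is one Sum query over at most $2^{3L+4}$ pairs of a start seed and a hash. By induction, $\mu_{k,h}$ has level $2k-1$ and $\hat p_k$ has level $2k$. The episode seed is $(k,h)$. The stated budget covers all of these.

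*Hashing.* Let $\Gamma$ be a set of $m$ goals with $1\le m\le N$, and fix $g\in\Gamma$. Put $J=\lfloor2^{L+2}/(2m)\rfloor$. Since $N\le2^L$, the value $h(g)$ is among the top $J$ values with probability at least $1/(4m)$. Condition on any such value. By pairwise independence, each other goal has at least that value with probability at most $1/(2m)$. So $g$ is the unique maximizer of $h$ on $\Gamma$ with probability at least $1/(8m)$.

*Coverage.* Let $\Gamma_k(s)$ be the set of goals in $G_k$ reachable from start state $s$. Define

$$a=\frac{|S^+\setminus G_{K+1}|}{N},\qquad b=\Pr[\Gamma_{K+1}(s_0)\ne\emptyset].$$

For any mixture, goals outside $G_{K+1}$ contribute at most $a$ to coverage, and goals inside it contribute at most $b$. Hence $\mathrm{OPT}\le a+b$.

A goal in $G_k\setminus G_{k+1}$ has $p_{\bar\mu_k}(g)\ge1/(4N)$. A goal in $G_{k+1}$ has $p_{\bar\mu_k}(g)<1/N$, so all of its probability counts toward coverage. The hashing bound gives

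$$\operatorname{Cov}(\bar\mu_k)\ge\frac{|G_k\setminus G_{k+1}|}{4N}+\frac18\,\mathbb E\left[\frac{|\Gamma_{k+1}(s_0)|}{|\Gamma_k(s_0)|}\,;\ \Gamma_{K+1}(s_0)\ne\emptyset\right].$$

When $\Gamma_{K+1}(s_0)\ne\emptyset$, the $K$ ratios have product at least $1/N$. Their average is then at least $N^{-1/K}$. Averaging over $k$ and using concavity,

$$\operatorname{Cov}(\bar\pi)\ge\frac a{4K}+\frac b{8N^{1/K}}\ge\frac{\mathrm{OPT}}{8\max\{K,N^{1/K}\}}.\qquad∎$$

## Supplementary B: The Star Switching Lemma

Fix $f$ and put $t=w^3$. We first bound the number of single edges that change $f$, then the number of minimal sets that change it, and finally build the decision tree.

For $X\subseteq E$ with $f(X)=0$, define

$$\operatorname{piv}(X)=\{e\in E\setminus X:f(X\cup\{e\})=1\}.$$

If $f(X)=1$, put $\operatorname{piv}(X)=\emptyset$.

**Lemma B.1.** *For every fixed $Z\subseteq E$,*

$$\Pr_M\big[\,|\operatorname{piv}(M\cup Z)|>w^{22}\,\big]\le2^{-t}.$$

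*Proof.* Draw independent random stars $\sigma_1,\dots,\sigma_{n+t}$, the first $n$ of which form $M$. For $J\subseteq[n+t]$, let $X_J=Z\cup\bigcup_{j\in J}\sigma_j$. Call a $t$-element set $I\subseteq[n+t]$ *critical* if

$$f(X_{I^c})=0\qquad\text{and}\qquad f(X_J)=1\ \text{ for every }J\supsetneq I^c.$$

We bound from both sides the probability that $I_0=\{n+1,\dots,n+t\}$ is critical.

*Upper bound.* We claim that every outcome has at most $w^t$ critical sets. To encode a critical set $I$, start with $J=[n+t]$. While $J\ne I^c$, take the first term satisfied by $X_J$. This term is false on the subset $X_{I^c}$, so it has a positive literal $e\notin X_{I^c}$. Record the position of $e$ in the term.

At least one $j\in J$ has $e\in\sigma_j$, and every such $j$ lies in $I$. Delete the smallest one from $J$. The process ends after $t$ steps, and the recorded positions determine $I$. This proves the claim.

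The stars are exchangeable, so

$$\Pr[I_0\text{ is critical}]\le\frac{w^t}{\binom{n+t}{t}}\le\left(\frac{wt}{n}\right)^t\le\left(\frac{w^5}{N}\right)^t.\tag{2}$$

*Lower bound.* Condition on first $n$ stars for which $X=M\cup Z$ has more than $w^{22}$ pivotal edges. These edges touch at least $w^{11}$ vertices. Choose a set $W$ of exactly $w^{11}$ such vertices. For each $u\in W$, fix a pivotal edge $e_u$ at $u$ and a term $\tau_u$ satisfied by $X\cup\{e_u\}$.

With probability $(w^{11}/2N)^t$, the centers $u_1,\dots,u_t$ of the last $t$ stars all lie in $W$. Given this, they are independent and uniform in $W$.

Call $(i,j)$ a *conflict* if $\tau_{u_j}$ negates $e_{u_i}$. This is impossible for $i=j$. A term negates at most $w$ edges, and each edge equals $e_u$ for at most two vertices $u$. So the probability of any conflict is at most $t^2\cdot2w/w^{11}\le1/2$.

Fix centers without conflicts. The terms $\tau_{u_1},\dots,\tau_{u_t}$ negate at most $tw$ edges in total. Independently for each $i$, the star $\sigma_{n+i}$ contains $e_{u_i}$ and avoids all these edges with probability at least

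$$w^{-5}(1-tw\cdot w^{-5})\ge w^{-5}/2.$$

If this happens for all $i$, then $I_0$ is critical, because $X_J$ satisfies $\tau_{u_i}$ whenever $J\supseteq[n]\cup\{n+i\}$.

The conditional probability that $I_0$ is critical is therefore at least $\frac12(w^6/4N)^t$. Comparing with (2), the event in the lemma has probability at most $2(4/w)^t\le2^{-t}$. ∎

Given $M$, write $\phi(Y)=f(M\cup Y)$ for $Y\subseteq E$. A *flip at $Y$* is an inclusion-minimal set $F\subseteq E\setminus Y$ with $\phi(Y\cup F)\ne\phi(Y)$.

**Lemma B.2.** *With probability at least $1-2^{-w-1}$ over $M$, the following holds for every $Y$ with $|Y|\le w$ and every $b\ge1$: there are at most $w^{25b}$ flips of size $b$ at $Y$.*

*Proof.* Put $\theta=w^{-23}$ and $\kappa=w^{25}$.

*Step 1: zeros of $\phi$ are stable under sparse noise.* We show that, with the stated probability, $M$ satisfies

$$\Pr\big[\phi(Y\cup E[\theta])=1\big]\le\tfrac14\qquad\text{whenever }|Y|\le2w\text{ and }\phi(Y)=0.\tag{3}$$

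Give the edges independent uniform labels in $[0,1]$, and let $E[x]$ consist of the edges with label at most $x$. Suppose $\phi(Y)=0$ and $\phi(Y\cup E[\theta])=1$. Then some edge $e$, with label $x\le\theta$, is pivotal for $M\cup Y\cup(E[x]\setminus\{e\})$. For fixed $M$, the expected number of such edges is

$$\int_0^\theta\sum_{e\in E}\Pr\big[e\in\operatorname{piv}(M\cup Y\cup(E[x]\setminus\{e\}))\big]\,dx=\int_0^\theta\frac{\mathbb E\,|\operatorname{piv}(M\cup Y\cup E[x])|}{1-x}\,dx.$$

This is at most $2\theta w^{22}+2N^2\delta_Y(M)$, where

$$\delta_Y(M)=\int_0^\theta\Pr\big[\,|\operatorname{piv}(M\cup Y\cup E[x])|>w^{22}\ \big|\ M\big]\,dx.$$

The first summand is $2/w\le1/8$. The labels are independent of $M$, so Lemma B.1 gives $\mathbb E\,\delta_Y(M)\le2^{-t}$. By Markov's inequality, the second summand exceeds $1/8$ with probability at most $16N^22^{-t}$.

Since $N\le2^w$, there are at most $(N^2+1)^{2w}\le2^{5w^2}$ sets $Y$ of size at most $2w$. So (3) fails with probability at most

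$$2^{5w^2+2w+4-w^3}\le2^{-w-1}.$$

From now on, fix $M$ satisfying (3), and fix $Y$ with $|Y|\le w$.

*Step 2: the case $\phi(Y)=1$.* Let $F$ be a flip of size $b$, and let $F'\subsetneq F$. Then $\phi(Y\cup F')=1$. The first term satisfied by $M\cup Y\cup F'$ is false on $M\cup Y\cup F$, so it negates an edge of $F\setminus F'$. Starting from $F'=\emptyset$, we can thus specify $F$ one edge at a time, with at most $w$ choices per edge. There are at most $w^b$ such flips.

*Step 3: the case $\phi(Y)=0$.* Let $F$ be a flip and take a term satisfied by $M\cup Y\cup F$. By minimality, every edge of $F$ is a positive literal of this term. So only $b\le w$ needs consideration.

Suppose there are more than $\kappa^b$ flips of size $b$. Choose an inclusion-maximal set $Q$ contained in more than $\kappa^{b-|Q|}$ of them. Such a set exists because the empty set qualifies, and necessarily $|Q|<b$. Since $Q$ is a proper subset of a flip, $\phi(Y\cup Q)=0$. Also $|Y\cup Q|\le2w$.

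Let $\mathcal P$ consist of the sets $F\setminus Q$, where $F\supseteq Q$ is a flip of size $b$. By maximality of $Q$, every set $I$ is contained in at most a $\kappa^{-|I|}$ fraction of the members of $\mathcal P$. Let $\zeta$ count the members of $\mathcal P$ contained in $E[\theta]$. Grouping pairs by their intersection,

$$\frac{\mathbb E\zeta^2}{(\mathbb E\zeta)^2}=\frac1{|\mathcal P|^2}\sum_{P,P'\in\mathcal P}\theta^{-|P\cap P'|}\le\frac1{|\mathcal P|}\sum_{P\in\mathcal P}\sum_{I\subseteq P}(\theta\kappa)^{-|I|}\le(1+w^{-2})^w\le2.$$

Hence $\Pr[\zeta>0]\ge1/2$.

For each $P\in\mathcal P$, fix a term $\tau_P$ satisfied by $M\cup Y\cup Q\cup P$. Order $\mathcal P$ and condition on $P\subseteq E[\theta]$. The following two events are decreasing in the remaining edges:

- no earlier member of $\mathcal P$ is contained in $E[\theta]$;
- $E[\theta]$ contains no edge negated by $\tau_P$.

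The second has probability at least $1-w\theta$. By Harris's inequality, decreasing events in a product space are positively correlated. So, given that $P$ is the first member contained in $E[\theta]$, the graph $M\cup Y\cup Q\cup E[\theta]$ satisfies $\tau_P$ with probability at least $1-w\theta$. Summing over $P$,

$$\Pr\big[\phi(Y\cup Q\cup E[\theta])=1\big]\ge\tfrac12(1-w\theta)>\tfrac14.$$

This contradicts (3). ∎

**Proof of Lemma 4.1.** Fix $M$ satisfying Lemma B.2. Consider the following decision tree for an input $Z\subseteq E'$. It keeps the set $Y$ of queried edges found to be in $Z$.

- If some flip at $Y$ consists of unqueried edges of $E'$, query all edges of the first such flip and repeat.
- Otherwise, output $\phi(Y)$.

The output is correct. If $\phi(Z)\ne\phi(Y)$ at termination, the unqueried set $Z\setminus Y$ would contain a flip at $Y$.

Suppose the tree has depth greater than $w$. Follow a path of that depth, and stop after the first flip that brings the number of queries above $w$. This gives pairwise disjoint sets $F_1,\dots,F_j\subseteq E'$ of total size $\ell>w$. Each $F_i$ is a flip at a set $Y_i$ with $|Y_i|\le w$. Here $Y_1=\emptyset$, and $Y_{i+1}$ is the union of $Y_i$ with a subset of $F_i$.

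We count such sequences in $E$, without reference to $E'$. For given $\ell$, there are at most $2^\ell$ choices of the sizes, $w^{25\ell}$ choices of the flips, and $2^\ell$ choices of the subsets. Since $E'$ is independent of $M$, each sequence lies in $E'$ with probability $w^{-26\ell}$. So the depth exceeds $w$ with probability at most

$$\sum_{\ell>w}(4/w)^\ell\le2^{-w-1}.$$

Adding the failure probability of Lemma B.2 completes the proof. ∎

## Supplementary C: Proof of Theorem 4.2

Let $E_0=U\times V$. For $j=1,\dots,D$, draw a mask $M_j$ in $E_{j-1}$ and, independently, $E_j\sim E_{j-1}[w^{-26}]$. Finally draw $E_{D+1}\sim E_D[w^{-26}]$. Define

$$X^-=M_1\cup\dots\cup M_D,\qquad X^+=X^-\cup E_{D+1}.$$

*Part 1.* The centers of the stars cover $X^-$, and there are at most $2DN/w$ of them. Since $w\ge2$, we have $52D\le\log N\le w^{1/5}$. This gives the bound.

*Part 2.* The graph $E_{D+1}$ contains each edge independently with probability $w^{-26(D+1)}\ge N^{-1/2}$. Such a graph has a perfect matching with probability $1-o(1)$ [16].

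*Part 3.* Call a gate $g$ *simple at stage $j$* if

$$Z\longmapsto g(M_1\cup\dots\cup M_j\cup Z),\qquad Z\subseteq E_j,$$

has a decision tree of depth at most $w$. Input literals are simple at stage 0. A simple gate stays simple at later stages, and its negation is also simple.

Suppose all gates of height less than $j$ are simple at stage $j-1$. An OR gate of height $j$ is then a width-$w$ DNF on $E_{j-1}$, and so is the negation of an AND gate of height $j$. This DNF is determined before $M_j$ and $E_j$ are drawn. By Lemma 4.1, the gate is simple at stage $j$ except with probability $2^{-w}$.

By a union bound, the output gate is simple at stage $D$ except with probability $2^{-w/2}$. Its decision tree queries at most $w$ edges on the input $Z=\emptyset$. With probability at least $1-w\cdot w^{-26}$, none of these lies in $E_{D+1}$. In that case the circuit gives the same output on $X^-$ and $X^+$. ∎

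## Supplementary D: From Circuits to Learners

**Proof of Lemma 4.3.** Let Max return the smallest maximizing index. Let Sum apply the circuit of Fact 2.1 to the bits $\mathbb I(T_i\ge y)$, for $1\le y\le2^B$, padded with zeros to length $2^{2B}$. These oracles are valid.

We show by induction that, for any level-$\ell$ procedure running in $\mathcal M_X$, every event about its output is computed from $X$ by a circuit of depth $O(\ell+1)$ and size $2^{O((\ell+1)B^2)}$.

- A level-0 query depends on at most one bit of $X$.
- Every query has $2^{O(B)}$ possible answers, so a procedure has $2^{O(B^2)}$ possible runs. An event about its output is an OR over runs of an AND of events of the form "this query has this answer."
- A Max query returns $i$ exactly when, for some $y$, we have $T_i=y$, $T_j<y$ for all $j<i$, and $T_j\le y$ for all $j>i$. This adds constant depth to the circuits for the $T_j$.
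- A Sum query adds the constant-depth circuit of Fact 2.1, which has size $2^{O(B)}$.

Each level therefore adds constant depth and multiplies the size by $2^{O(B^2)}$.

Now let $n_v$ count the pairs $(u,\xi)\in U\times\Xi$ for which the learner reaches goal $v$. Then

$$\operatorname{Cov}(\bar\pi)=\frac1{N|\Xi|}\sum_{v\in V}\min\{n_v,|\Xi|\}.\tag{4}$$

Apply Fact 2.1 to estimate each $n_v$. Apply it again to sum the truncated estimates, written in unary. This estimates the coverage within a factor 4. Accept exactly when the estimate exceeds $4\eta$. Since $N\le2^{B+1}$, the resulting circuit has the stated depth and size. ∎

**Proof of Theorem 4.4.** Take $C$ from Lemma 4.3, and set

$$c=\frac1{1040C},\qquad D=CK,\qquad B=\lfloor N^{c/K}\rfloor.$$

The bound on $K$ gives $N^{c/K}\ge\log N$. Use the oracles of Lemma 4.3 for this $B$. They are also valid for smaller budgets. The parameter of Theorem 4.2 satisfies

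$$w\ge\lfloor N^{10c/K}\rfloor\ge N^{5c/K}\ge(\log N)^5.$$

In particular, $B\le w^{1/5}$ and $52D\le w^{1/5}$, so $CKB^2\le w/2$.

Fix the learner's random choices and apply Lemma 4.3 with $\eta=w^{-4/5}/16$. By (1) and Theorem 4.2(1), the circuit always rejects $X^-$. By Theorem 4.2(3), it rejects $X^+$ with probability $1-o(1)$. Whenever it does, the learner's coverage in $\mathcal M_{X^+}$ is at most

$$16\eta=w^{-4/5}\le N^{-c/K}.$$

Average over the learner's choices. Finally, condition on $X^+$ having a perfect matching, an event of probability $1-o(1)$. Every MDP in the resulting distribution has $\mathrm{OPT}=1$. ∎

**Proof of Corollary 4.5.** For part 1, take $c=1/1040$. As above, $w\ge N^{5c/D}\ge(\log N)^5$. The graph $X^-$ has maximum matching at most $N^{1-c/D}$, while $X^+$ has a perfect matching with probability $1-o(1)$. The circuit therefore distinguishes them with probability $1-o(1)$. By Theorem 4.2(3), it has more than $2^{w/2}\ge2^{N^{c/D}}$ gates.

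For part 2, following a maximum matching gives coverage at least its size divided by $N$. By (1) and König's theorem, this value is $\mathrm{OPT}$.

Run Algorithm 1 on $\mathcal M_X$. Here $L=O(\log N)$, so $|\mathcal H|=N^{O(1)}$. Given $X$ and the indicator vector of $G_k$, all actions of all policies $\mu_{k,h}$ are computed in constant depth and polynomial size. Fact 2.1 then gives $G_{k+1}$ in constant depth and polynomial size.

After $K$ iterations, estimate the coverage within a factor 4 using (4). By Theorem 3.1, this determines the maximum matching size within a factor $O(\max\{K,N^{1/K}\})$. ∎
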